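# Tight Approximation Bounds for Swap Search in K-Means Clustering of Ordinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $p$-swap search for Euclidean K-means when every attribute takes values in $\{0,\ldots,L-1\}$ and the dimension is unrestricted. We prove that as $p$ grows, the worst cost ratio of a local minimum tends to $\min(2L-1,9)$. Thus the ratio is 3, 5 and 7 for two, three and four levels, and five levels are as bad as real data. The matching examples are very stable: for every $\epsilon>0$ there is a $\delta>0$ such that, for all large $k$, some solution with ratio at least $\min(2L-1,9)-\epsilon$ cannot be improved by moving $\delta k$ of its $k$ centroids to arbitrary locations and then running Lloyd's algorithm.

## 1 Introduction

Swap search is a standard heuristic for K-means. It keeps $k$ centroids and exchanges at most $p$ of them at a time, for as long as the cost decreases. Extending the K-median analysis of Arya et al. [2], Kanungo et al. [7] proved that a local minimum costs at most $(3+2/p)^2$ times the optimum, and gave an example with ratio $9-\epsilon$ for each fixed $p$. Beretta et al. [4] later reached $9+\epsilon$ with a faster search. In fixed dimension the ratio tends to 1 as $p$ grows [5, 6]. In high dimension other techniques give better approximations, such as $3+\ln 2+\epsilon$ [1]. Our subject is the swap search itself.

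Tatti [10] showed that for binary data the bound drops to $3+2/p$, and gave an example with ratio $3-\epsilon$. Many data sets are only slightly richer than binary: genotypes have three levels, and ratings often have five. We ask how many levels the data can have before the advantage is lost.

The answer could depend on how strong the search is. The example in [10] is a local minimum only among $2k$ prescribed candidates, and a 2-swap escapes from it if the centroids are free. The lower bound in [7] concerns a fixed number of swaps, while the hybrid heuristic of the same paper also runs Lloyd's algorithm after each swap.

We show that for $L$ levels and large $p$ the ratio is $\min(2L-1,9)$. For three and four levels we obtain the bounds $5+4/p$ and $7+6/p$, improving on $(3+2/p)^2$. Our main result is the lower bound, which holds simultaneously for free centroids, for swaps of a small constant fraction of all centroids, and for any number of subsequent Lloyd iterations. It therefore also strengthens the examples of [10] for binary data and of [7] for real data. The range of swap sizes is exact: if $p$ tends to infinity with $k$, then the worst ratio tends to $\min(2L-1,9)$ if and only if $p=o(k)$. For fixed $p$, our upper and lower bounds differ by a term of order $1/p$.

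## 2 Inequality Lemma for Ordinal Data

We say that a data set has *$L$ levels* if it is a finite subset of $\{0,\ldots,L-1\}^n$ for some $n$. Throughout, $L\ge2$ and $d$ is the Euclidean distance.

The bound in [10] rests on a triangle inequality for $d^2$, valid when the middle point is binary. With three levels the middle point may lie inside a segment, and that inequality fails. We replace it with an inequality that holds on average over a cluster.

**Lemma 1.** *Let $V\subseteq\{0,\ldots,L-1\}^n$ have mean $v$, and let $s_t\in[0,L-1]^n$ for each $t\in V$. Then*

$$\sum_{t\in V}d^2(v,s_t)\le(2L-3)\sum_{t\in V}d^2(t,v)+\sum_{t\in V}d^2(t,s_t).$$

*Proof.* Every integer $a$ satisfies $|a|\le a^2$, so $\langle t-t',s_t-s_{t'}\rangle\le(L-1)d^2(t,t')$ for $t,t'\in V$. Hence

$$\begin{aligned}\sum_t\langle t-v,s_t-v\rangle&=\frac1{2|V|}\sum_{t,t'}\langle t-t',s_t-s_{t'}\rangle\\&\le\frac{L-1}{2|V|}\sum_{t,t'}d^2(t,t')=(L-1)\sum_td^2(t,v).\end{aligned}$$

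Now sum the identity $d^2(v,s_t)=d^2(t,s_t)-d^2(t,v)+2\langle t-v,s_t-v\rangle$ over $t$. □

## 3 Bound for Stable Sets

A solution $S$ consists of $k$ points of $\mathbb R^n$, not necessarily distinct, called centroids. For a data point $t$, let $s_t$ be a closest centroid. The points assigned to a centroid form its *neighbourhood*, and the cost is $C(S)=\sum_td^2(t,s_t)$. We write $O$ for an optimal solution and $o_t$ for the centroid of $t$ in $O$.

A solution is *$p$-stable* if replacing at most $p$ centroids by arbitrary points never lowers its cost. For $o\in O$, fix a closest centroid $s_o\in S$; we say that $s_o$ *captures* $o$.

**Theorem 1.** *If the data has $L$ levels and $S$ is $p$-stable, then*

$$C(S)\le\min\left\{1+2c(L-1),\ (1+2c)^2\right\}C(O)$$

*with $c=1+1/p$. If $p\ge\theta k$ for a fixed $0<\theta<1$, the same holds with $c=1-\theta+o(1)$ as $k\to\infty$, uniformly in the data.*

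The proof follows the scheme of [7, 10] and uses two known facts.

**Lemma 2** ([7])**.** *There are swaps $(S_i,O_i)$, with $S_i\subseteq S$, $O_i\subseteq O$ and $|S_i|=|O_i|\le p$, and non-negative weights on them, such that*

1. *the swaps containing a given $o\in O$ have total weight $1$,*
2. *the swaps containing a given $s\in S$ have total weight at most $1+1/p$,*
3. *every centroid captured by a member of $S_i$ belongs to $O_i$.*

**Lemma 3** (see [7])**.** *If $V$ has mean $v$, then $\sum_{t\in V}d^2(t,z)=\sum_{t\in V}d^2(t,v)+|V|\,d^2(v,z)$ for every $z$.*

*Proof of Theorem 1.* By Lemma 3, each centroid of $S$ or $O$ with a non-empty neighbourhood is the mean of that neighbourhood. In particular $s_t\in[0,L-1]^n$. Put

$$R_t=d^2(t,s_{o_t})-d^2(t,s_t)\ge0.$$

Lemma 3 and the choice of $s_{o_t}$ give $\sum_tR_t\le C(O)-C(S)+\sum_td^2(o_t,s_t)$. We bound the last sum either by Lemma 1, applied to each optimal cluster, or by the Cauchy–Schwarz inequality. This yields

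$$\sum_tR_t\le R:=\min\left\{2(L-1)C(O),\ 2C(O)+2\sqrt{C(O)C(S)}\right\}.$$

It suffices to prove $C(S)-C(O)\le cR$. The first term of $R$ then gives the first bound, and the second term gives $\sqrt{C(S)}-\sqrt{C(O)}\le2c\sqrt{C(O)}$.

Consider a swap $(S',O')$ of size at most $p$ with the third property of Lemma 2. Send $t$ to $o_t$ if $o_t\in O'$. If $o_t\notin O'$ and $s_t\in S'$, send $t$ to $s_{o_t}$, which is still present. Stability implies

$$0\le\sum_{t:\,o_t\in O'}\left(d^2(t,o_t)-d^2(t,s_t)\right)+\sum_{t:\,o_t\notin O',\ s_t\in S'}R_t.\tag{1}$$

Summing Eq. 1 with the weights of Lemma 2 proves the first claim.

For the second claim we use a random swap. Group each centroid that captures $j\ge1$ elements of $O$ with these elements and with $j-1$ centroids that capture nothing, so that the groups are disjoint. Call a group large if $j>\sqrt k$, and let $\theta'=\theta-k^{-1/8}$. Swap each small group independently with probability $\theta'$. If the large groups contain $a$ elements of $O$ in total, they contain at least $(1-k^{-1/2})a$ centroids that capture nothing. Choose independently a uniform subset of size $\lfloor\theta'a\rfloor$ of each kind, and swap these as well.

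The size of the swap has mean at most $\theta'k$ and variance at most $k^{3/2}$, so it is at most $p$ with probability $1-o(1)$. Condition on this event. For each $t$, we have $o_t\in O'$ with probability $\theta+o(1)$. Before conditioning, the events $o_t\notin O'$ and $s_t\in S'$ were disjoint or independent, so they now occur together with probability at most $\theta(1-\theta)+o(1)$. The expectation of Eq. 1 gives

$$\theta\left(C(S)-C(O)\right)\le\theta(1-\theta)R+o(1)\left(C(S)+C(O)+R\right).$$

The first claim gives $C(S)\le25C(O)$, and $R\ge2C(O)$. Hence the error term is $o(1)R$. □

## 4 A tight example

We first explain why a new example is needed even for binary data. In the notation of [10], the example given there has $d$ clusters of $d$ points and ratio $n/m$. Replacing two centroids by their midpoint costs $dm$, and using the freed centroid for an optimal cluster saves at least $(d-1)(n-m)$. When $n/m$ is close to 3 and $d$ is large, this is an improving 2-swap.

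A *Lloyd iteration* assigns every point to a closest centroid and moves each centroid to the mean of its neighbourhood. Ties may be broken in any way, and a centroid with an empty neighbourhood may be moved anywhere. The cost never increases.

**Theorem 2.** *For every $L\ge2$ and $\epsilon>0$ there is a $\delta>0$ such that the following holds for all large $k$. There are a data set with $L$ levels, having $\mathcal O(k)$ points in $\mathcal O(\log k)$ dimensions, and a solution $S$ with*

$$C(S)/C(O)\ge\min(2L-1,9)-\epsilon,$$

*such that replacing at most $\delta k$ centroids of $S$ by arbitrary points, followed by zero or more Lloyd iterations, never gives a cost below $C(S)$. The implied constants depend only on $\epsilon$.*

Let $\operatorname{gap}_L(k,p)$ be the supremum of $C(S)/C(O)$ over all data sets with $L$ levels and $C(O)>0$, and all $p$-stable solutions $S$ of size $k$. The two theorems give the following.

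**Corollary 1.** *As $p\to\infty$, $\sup_k\operatorname{gap}_L(k,p)$ tends to $\min(2L-1,9)$. If $p=p(k)\to\infty$, then $\operatorname{gap}_L(k,p)$ tends to $\min(2L-1,9)$ if and only if $p=o(k)$.*

### Words and patterns

A *word* is a string of length $N$ over an alphabet $\Sigma$. A *pattern* is a word in which exactly $w$ letters have been replaced by blanks. For two words or patterns, $h(\cdot,\cdot)$ counts the positions where both have a letter and the letters differ. A word $x$ *matches* a pattern $y$ if $h(x,y)=0$.

Our data points will be the matching pairs. The stable solution groups them by word, and a better solution groups them by pattern. The next lemma, proved in Section 5, supplies the words and patterns.

**Lemma 4.** *Let $0<\xi\le1/50$, $J=\lceil24/\xi\rceil+2$ and $0<\zeta<1/2$. There are constants $q\ge1/\zeta$, $B\ge1$ and $0<\delta_0<1$ with the following property. For every large $k$ there are $w=\mathcal O(\log k)$, an alphabet of bounded size, a set $X$ of $k$ words and a set $Y$ of at most $k$ patterns, all of length $N=Bw$, such that:*

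* *(a) If $x\in X$ does not match $y\in Y$, then $h(x,y)\ge(1-\xi)w$.*
* *(b) Each pattern is matched by at least one and at most $q$ words. Any two of these words differ at every blank of the pattern.*
* *(c) Each word matches between $(1-\zeta)q$ and $q$ patterns. Any two of these patterns share at most $\zeta w$ blanks.*
* *(d) Any two patterns have the same blanks or share at most $\xi w$ blanks. No $J$ patterns with the same blanks satisfy $h\le1.3w$ pairwise.*
* *(e) If $U\subseteq X$ and $|U|\le\delta_0k$, then $\sum_{y\in Y}\deg_U(y)^2\le\zeta q^2|U|$, where $\deg_U(y)$ is the number of words in $U$ matching $y$.*

### The data set

Let $\Delta=\min(L-1,4)$ and let $m\ge5$ be an integer. As in [10], we weight coordinates by cloning, and $c_j(a)$ denotes $j$ copies of $a$. Define

$$F=\left(c_m(\Delta),\,c_{m(4\Delta-\Delta^2)}(1),\,1\right),\qquad G=\left(c_m(1),\,c_{m(4\Delta-\Delta^2)}(0),\,1\right).$$

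We have $\langle G,G\rangle=m+1$. Put $\gamma=\frac{3}{4(m+1)}$ and

$$P=\frac{\langle F,G\rangle}{m+1}=\frac{m\Delta+1}{m+1},\qquad M=\frac{\langle F,F\rangle}{m+1}=4P-4\gamma,\qquad\alpha=\frac{d^2(F,G)}{m+1}=2P+1-4\gamma.$$

Also put $\lambda=2P-3\gamma$ and $\rho=\alpha+\lambda$. Then

$$\alpha-1=\lambda-\gamma,\qquad M/2=\lambda+\gamma,\qquad\rho=M+1-3\gamma,\tag{2}$$

and $3.5\le M\le16$, $1\le\alpha\le9$, $1\le\lambda\le8$.

We apply Lemma 4 with $\xi=\gamma/10$ and a value of $\zeta$ fixed after Lemma 5. Let $e_a$, for $a\in\Sigma$, be the unit vectors of $\mathbb R^\Sigma$. Each of the following vectors has one block for every position $i=1,\ldots,N$.

* For a word $x$, block $i$ of $\hat x$ is $F\otimes e_{x_i}$.
* For a pattern $y$, block $i$ of $\hat y$ is $0$ if $i$ is a blank, and $F\otimes e_{y_i}$ otherwise.
* For $x$ matching $y$, block $i$ of $t(x,y)$ is $G\otimes e_{x_i}$ if $i$ is a blank of $y$, and $F\otimes e_{x_i}$ otherwise.

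The data set $D$ consists of the points $t(x,y)$. It has $L$ levels, dimension $\mathcal O(\log k)$, and $k<|D|\le qk$. For $v\in X\cup Y$, let $T_v$ be the set of data points whose word or pattern is $v$. The solution $S$ consists of the means $\bar x$ of the sets $T_x$, $x\in X$.

For the rest of this section we divide all inner products and costs by $(m+1)w$, and write $\|\cdot\|$ for the resulting norm. A pair of blocks $F\otimes e_a$, $F\otimes e_b$ with $a\ne b$ contributes $2M/w$ to a squared distance. A pair $F\otimes e_a$, $G\otimes e_b$ contributes $\alpha/w$ if $a=b$, and $(\alpha+2P)/w=(M+1)/w$ otherwise. Thus, for $t=t(x,y)$ and any word $x'\neq x$,

$$\|t-\hat y\|^2=1,\qquad\|t-\hat x\|^2=\alpha,\qquad\|t-\hat x'\|^2\ge M+1.\tag{3}$$

The last inequality follows from (b) if $x'$ matches $y$, and from (a) otherwise.

We also have

$$\|\hat v-\hat v'\|^2\ge M\quad\text{for distinct }v,v'\in X\cup Y.\tag{4}$$

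For a word and a pattern, the blanks contribute $M$. Two words, or two patterns with the same blanks, have $h\ge(1-\xi)w$ by (a)–(c). For other pairs of patterns, (d) gives at least $2(1-\xi)w$ positions that are blank in exactly one of them.

For a pattern $y$, the vectors $t-\hat y$ with $t\in T_y$ are orthonormal by (b). For a word $x$, the vectors $t-\hat x$ with $t\in T_x$ have squared norm $\alpha$ and pairwise inner products in $[0,\alpha\zeta]$ by (c). In both cases the Gram matrix has norm at most $9(1+\zeta q)\le18\zeta q$. By Cauchy–Schwarz, every vector $z$ satisfies

$$\sum_{t\in T_v}\left|\langle t-\hat v,z\rangle\right|\le5q\sqrt\zeta\,\|z\|.\tag{5}$$

Finally, if $j$ points $a_1,\ldots,a_j$ have pairwise squared distances at least $b$, then Lemma 3 gives, for every $z$,

$$\sum_i\|a_i-z\|^2\ge\frac1j\sum_{i<i'}\|a_i-a_{i'}\|^2\ge(j-1)\frac b2.\tag{6}$$

### Stability

We first show that a new centroid, wherever it is placed, can be useful to only a few clusters.

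**Lemma 5.** *There is a constant $\nu\ge1$, depending only on $m$, such that for every $z$ the data points with $\|t-z\|^2\le\rho$ are covered by at most $\nu$ sets $T_v$.*

*Proof.* Among these points choose a maximal family $t_i=t(x_i,y_i)$ with distinct words and distinct patterns. The sets $T_{x_i}$ and $T_{y_i}$ form a cover, so it suffices to bound the size of the family. Colour each pair $i<j$ by the first case that applies:

1. $\|t_i-t_j\|^2\ge2\rho+\gamma$;
2. $x_j$ matches $y_i$;
3. $x_i$ matches $y_j$;
4. none of the above.

By Eq. 6, a clique of colour 1 has at most $1+34/\gamma$ members. A clique of colour 2 or 3 with four members gives two words that both match the same two patterns. By (b), the blanks of either pattern are exactly the positions where these words differ. The two patterns would then be equal, so there is no such clique.

Consider a pair of colour 4. If $y_i$ and $y_j$ shared at most $\xi w$ blanks, then $2M\ge4P$ and (a) would give

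$$\|t_i-t_j\|^2\ge2(1-\xi)\alpha+\frac{2P}{w}\left(h(x_j,y_i)+h(x_i,y_j)\right)\ge2(1-\xi)(M+1)\ge2\rho+\gamma.$$

So by (d) they have the same blanks. Moreover $2Mh(y_i,y_j)/w\le\|t_i-t_j\|^2<2(M+1)$, and hence $h(y_i,y_j)\le1.3w$. By (d), a clique of colour 4 has fewer than $J$ members. Ramsey's theorem now bounds the family in terms of $\gamma$ and $J$, which depend only on $m$. □

We now fix $\zeta$ by $\sqrt\zeta=\xi^2/(210\nu)$. Eq. 5 gives $\|\bar x-\hat x\|\le10\sqrt\zeta\le\xi$. By Eq. 3, any point $s$ with $\|s-\hat x\|\le\xi$ satisfies

$$\left|\|t-s\|^2-\alpha\right|\le7\xi\ \text{ for }t\in T_x,\qquad\|t-s\|^2\ge M+1-9\xi>\rho\ \text{ for }t\notin T_x.\tag{7}$$

In particular, the neighbourhood of $\bar x$ in $S$ is $T_x$.

Given any solution $S'$, call a word $x$ *lost* if no centroid of $S'$ is within distance $\xi$ of $\hat x$.

**Lemma 6.** *Suppose that $S'$ has $u\le\delta_0k$ lost words. Then $C(S')\ge C(S)+\xi^2qu/2$. After one Lloyd iteration from $S'$, at most $5\nu qu$ words are lost.*

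*Proof.* Let $U$ be the set of lost words. For each word $x\notin U$, choose a centroid $s^x\in S'$ within distance $\xi$ of $\hat x$. These are distinct by Eq. 4. Let $Z$ consist of the remaining $u$ centroids. For $t\in T_x$, define

$$b_t=\begin{cases}\|t-s^x\|^2&\text{if }x\notin U,\\ \rho&\text{if }x\in U.\end{cases}$$

By Eq. 7, $b_t\le\rho$, and no centroid outside $Z$ serves $t$ at a cost below $b_t$. The mean $\bar x$ serves $T_x$ at least as cheaply as $s^x$ or $\hat x$ does. Since $\rho=\alpha+\lambda$, property (c) gives

$$\sum_tb_t\ge C(S)+\lambda(1-\zeta)qu.\tag{8}$$

Call $(b_t-\|t-z\|^2)_+$ the *gain* of $t$ from $z\in Z$. The cost of $t$ in $S'$ is at least $b_t$ minus its largest gain. For each $z\in Z$, let $V_z\subseteq X\cup Y$ index a minimal cover as in Lemma 5. It covers all points with positive gain from $z$. By minimality, $\|z-\hat v\|\le\sqrt{17}+3<8$ for every $v\in V_z$.

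Call $t(x,y)$ *exceptional* if $x\in U$ and $y$ belongs to some $V_z$. There are at most $\nu u$ such patterns. By (e) and Cauchy–Schwarz, there are at most $qu\sqrt{\nu\zeta}$ exceptional points. Each of them gains at most 17.

Fix $z\in Z$. Put $a_v=\lambda$ for $v\in U$, and $a_v=\lambda-\xi^2$ for all other words and for all patterns. If $v\in V_z$ and $t\in T_v$ is not exceptional, then

$$b_t-\|t-\hat v\|^2\le a_v.$$

Indeed, the left side equals $\lambda$ when $v\in U$, and is at most $7\xi$ for any other word. If $v$ is a pattern, then the word of $t$ is not lost, so the left side is at most $\alpha+7\xi-1=\lambda-3\xi$.

Expanding $\|t-z\|^2$ around $\hat v$, we see that the gain of $t$ from $z$ is at most

$$\left(a_v-\|\hat v-z\|^2\right)_++2\left|\langle t-\hat v,z-\hat v\rangle\right|.$$

By Eq. 5, the total gain of the non-exceptional points from $z$ is at most

$$q\sum_{v\in V_z}\left(a_v-\|\hat v-z\|^2\right)_++80\nu q\sqrt\zeta.$$

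We claim that the sum over $V_z$ is at most $\lambda-\xi^2$. If at most one term is positive, this holds because $\|\hat v-z\|>\xi$ for $v\in U$. If $j\ge2$ terms are positive, then Eqs. 2, 4 and 6 bound the sum by

$$j\lambda-(j-1)M/2=\lambda-(j-1)\gamma\le\lambda-\xi^2.$$

Subtracting all gains from Eq. 8, we obtain

$$C(S')-C(S)\ge qu\left(\xi^2-8\zeta-80\nu\sqrt\zeta-17\sqrt{\nu\zeta}\right)\ge qu\left(\xi^2-105\nu\sqrt\zeta\right)=\xi^2qu/2.$$

For the second claim, note that $s^x$ is the unique closest centroid to $t\in T_x$, unless $x\in U$ or $\|t-z\|^2\le\rho$ for some $z\in Z$. At most $(\nu+1)qu$ points fall into these two cases. Each of them affects at most two words: its own, and the one whose centroid it joins. For every unaffected word $x\notin U$, the neighbourhood of $s^x$ is exactly $T_x$, so $s^x$ moves to $\bar x$. Hence at most $u+2(\nu+1)qu\le5\nu qu$ words are lost afterwards. □

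*Proof of Theorem 2.* The points $\hat y$ show that $C(O)\le|D|$, and $C(O)>0$ because $|D|>k$. By Eq. 7, $C(S)\ge(\alpha-7\xi)|D|$. Choose $m$ so large that $\alpha-7\xi\ge2\Delta+1-\epsilon$. This gives the required ratio.

Put $\delta=\delta_0\xi^2/(320\nu qB)$. Let $S_0$ be obtained from $S$ by replacing $p\le\delta k$ centroids, and let $S_1,S_2,\ldots$ be its Lloyd iterates. Write $u_i$ for the number of lost words of $S_i$.

The squared diameter of $D$ is at most $2MB\le32B$, and at least one old centroid remains in $S_0$. Therefore

$$C(S_i)\le C(S_0)\le C(S)+32Bqp.$$

We have $u_0\le p\le\delta_0k$. If $u_i\le\delta_0k$, then the first part of Lemma 6 gives $u_i\le64Bp/\xi^2$, and the second part gives $u_{i+1}\le320\nu qBp/\xi^2\le\delta_0k$. By induction, Lemma 6 applies to every $S_i$, and so $C(S_i)\ge C(S)$. □

## 5 Constructing the Words and Patterns

It remains to prove Lemma 4. The words will come from a random linear code, and the patterns from lines inside the code. The method of deriving expansion in a code from bounded independence and hypercontractivity is due to Barak et al. [3]. Sorting the terms of a moment by rank is a familiar device for random linear codes; see, for example, [8]. We use the following form of hypercontractivity.

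**Lemma 7** ([9, Chapter 10])**.** *If $\varphi:\mathbb F_q^N\to\mathbb R$ is a sum of functions that each depend on at most $s$ coordinates, then $\|\varphi\|_4\le(3q)^{s/2}\|\varphi\|_2$ under the uniform distribution.*

Split the $N=Bw$ positions into $w$ segments of length $B$. Let $\Omega\subseteq\mathbb F_q^N$ consist of the vectors with exactly one non-zero entry in each segment. The *support* of a subspace is the set of positions where at least one of its vectors is non-zero. Put

$$r=\left\lceil(1-\xi/4)\,w\log_qB\right\rceil.$$

**Lemma 8.** *Fix $\xi$ as in Lemma 4, a prime $q\ge3$ and $0<\tau<1$. For every sufficiently large $B$ there is a $0<\delta_1<1$ such that, for all large $w$, some subspace $W\subseteq\mathbb F_q^N$ of dimension $N-r$ has the following properties, where $A=W\cap\Omega$.*

1. *Every subspace of $W$ of dimension $j\in\{2,3\}$ has support of size at least $(j-\xi)w$.*
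2. *We have $|A|\ge B^{\xi w/4}/2$, and each position is non-zero in at most a fraction $2/B$ of $A$.*
3. *If $U\subseteq W$ has density $\mu\le\delta_1$, then $\Pr[x\in U,\ x+a\in U]\le2\tau\mu$ for independent uniform $x\in W$ and $a\in A$.*

*Proof.* Let $W$ be the kernel of a uniformly random $r\times N$ matrix $H$. We show that the claims hold with probability $1-o(1)$ as $w\to\infty$.

For property 1, count the linearly independent $j$-tuples in $W$ supported on a common set of $\lfloor(j-\xi)w\rfloor$ positions. Their expected number is at most

$$(eB)^{(j-\xi)w}q^{9w}q^{-jr}\le\left(e^3q^9B^{-\xi/4}\right)^w,$$

which is $o(1)$ when $B$ is large.

For the other properties, let $\omega=e^{2\pi i/q}$ and $\Lambda=|\Omega|q^{-r}\ge B^{\xi w/4}$. For $\chi\in\mathbb F_q^N$, define the real numbers

$$f(\chi)=\mathbb E_{a\in\Omega}\,\omega^{\chi\cdot a},\qquad\Phi(\chi)=\frac1\Lambda\sum_{a\in A}\omega^{\chi\cdot a}=\sum_{v\in\mathbb F_q^r}f(\chi+vH).$$

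The value $\Phi(\chi)$ depends only on the coset $\{\chi+vH\}$. The function $f$ is a product over segments, and a segment in which $\chi$ has $j$ non-zero entries contributes $1-\frac{qj}{(q-1)B}$. Writing $|\chi|$ for the number of non-zero segments, we get

$$|f(\chi)|\le e^{-|\chi|/B}.\tag{9}$$

Choose a constant $\kappa>0$ so small that at most $B^{\xi w/8}$ vectors have $|\chi|\le\kappa w$. Call these vectors *light*.

*Light vectors.* The events $Ha=0$ and $Ha'=0$ are independent unless $a$ and $a'$ are proportional. So $\Phi(\chi)$ has mean $f(\chi)$ and variance at most $q/\Lambda$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,

$$|\Phi(\chi)-f(\chi)|\le1/w\quad\text{for every light }\chi.\tag{10}$$

Taking $\chi=0$ gives $|A|=(1+o(1))\Lambda$. If $\chi$ is the $i$th unit vector, then $\Phi(\chi)/\Phi(0)=1-\frac q{q-1}\Pr_{a\in A}[a_i\ne0]$, because $A$ is closed under non-zero scalars. Hence this probability is $1/B+o(1)$, and property 2 follows.

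*Cosets without light vectors.* We claim that with probability $1-o(1)$,

$$|\Phi(\chi)|\le1/w\quad\text{whenever the coset of }\chi\text{ contains no light vector.}\tag{11}$$

Choose constant integers $g$ and $n$ with $B^{\xi g/4}\ge8q^B$ and $e^{n\kappa/B}\ge2q^{Bg}$. Expand

$$\Phi(\chi)^n=\sum_{v_1,\ldots,v_n}\prod_{i=1}^nf(\chi+v_iH)=\Phi_0(\chi)+\Phi_1(\chi),$$

where $\Phi_0$ collects the tuples of rank below $g$ and $\Phi_1$ collects the rest.

There are at most $q^{(r+n)g}$ tuples of rank below $g$, and $r\le Bw$. If the coset has no light vector, Eq. 9 gives

$$|\Phi_0(\chi)|\le q^{(r+n)g}e^{-n\kappa w/B}\le q^{ng}2^{-w}.$$

Now fix any $\chi$. The square $\Phi_1(\chi)^2$ is a sum over certain $2n$-tuples of rank at least $g$. For a tuple of rank $j$, averaging over $H$ gives

$$\left|\mathbb E_H\prod_{i=1}^{2n}f(\chi+v_iH)\right|\le\Pr_{a_1,\ldots,a_{2n}\in\Omega}\left[\sum_iv_i\otimes a_i=0\right]\le|\Omega|^{-j}.$$

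For the last step, choose $j$ indices with independent $v_i$; the equation determines the corresponding $a_i$ from the others. There are at most $q^{(r+2n)j}$ tuples of rank $j$, so

$$\mathbb E_H\,\Phi_1(\chi)^2\le\sum_{j\ge g}\left(q^{2n}/\Lambda\right)^j=\mathcal O\left(\Lambda^{-g}\right)=\mathcal O\left(8^{-w}q^{-N}\right).$$

By Markov's inequality and a union bound, with probability $1-o(1)$ we have $|\Phi_1(\chi)|\le2^{-w}$ for all $q^N$ vectors $\chi$. On cosets without light vectors we then have $|\Phi(\chi)|^n\le(q^{ng}+1)2^{-w}$, which proves Eq. 11.

*Expansion.* The characters of $W$ are the functions $x\mapsto\omega^{\chi\cdot x}$, one for each coset. They are eigenfunctions of the step $x\mapsto x+a$, with eigenvalues $\Phi(\chi)/\Phi(0)$. Call a character *large* if its eigenvalue exceeds $\tau$ in absolute value. By Eqs. 9–11, for large $w$ each large character has a representative $\chi$ with at most $s=\lceil B^2\ln(2/\tau)\rceil$ non-zero entries.

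Since $r\le N/2+1$, the probability that some $v\ne0$ gives a vector $vH$ with at most $4s$ non-zero entries is at most $q^{r-N}(qN)^{4s}=o(1)$. So we may assume that $H$ has full rank and that any $4s$ coordinates of a uniform element of $W$ are independent and uniform. The representatives above are then unique, and their set is closed under negation.

Let $\varphi$ be the projection of the indicator $1_U$ onto the large characters. Using these representatives, $\varphi$ extends to a real function on $\mathbb F_q^N$ as in Lemma 7, with the same second and fourth moments. Hölder's inequality gives

$$\|\varphi\|_2^2=\mathbb E[\varphi1_U]\le\|\varphi\|_4\,\mu^{3/4}\le(3q)^{s/2}\|\varphi\|_2\,\mu^{3/4}.$$

The probability in property 3 is therefore at most $\tau\mu+\|\varphi\|_2^2\le\tau\mu+(3q)^s\mu^{3/2}$. We take $\delta_1=\tau^2(3q)^{-2s}$. □

The code contains far more lines than words. We keep a random selection of the lines and discard the words where the selection behaves badly.

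*Proof of Lemma 4.* Put $\beta=\zeta^2/16$, $\eta=\beta4^{-1/\beta}/e$ and $\tau=\eta\beta/3$. Choose a prime $q\ge\max(1/\tau,400/\zeta^3)$. Then choose $B\ge200q^2/\zeta^2$ large enough for Lemma 8, and take $W$ and $A$ from that lemma.

A *line* is a set $x+\mathbb F_qa$ with $x\in W$ and *direction* $a\in A$. Every word of $W$ lies on $n_1=|A|/(q-1)$ lines. Mark each line independently with probability

$$\sigma=(1-\zeta/2)\,q/n_1\le2q^2B^{-\xi w/4}.$$

The expected number of marked lines is $(1-\zeta/2)|W|$. With probability $1-o(1)$ there are at most $(1-3\zeta/8)|W|$ of them.

*Bad words.* Call $x\in W$ *bad* in the following three cases.

* The number of marked lines through $x$ is outside $[(1-\zeta)q,q]$. By Chebyshev's inequality, this has probability at most $4/(\zeta^2q)\le\zeta/100$.
* Two marked lines through $x$ have directions whose supports share more than $\zeta w$ positions. By property 2, two independent random directions share at most $2w/B$ positions on average. So this has probability at most $2q^2/(\zeta B)\le\zeta/100$.
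* There are linearly independent $a\in A$ and $b\in W$, where $b$ has at most $3w$ non-zero entries, such that at least $J$ of the lines $x+cb+\mathbb F_qa$, $c\in\mathbb F_q$, are marked. There are at most $(eBq)^{3w}\le B^{6w}$ choices of $b$. Since $(J-1)\xi/4>6$, the probability is at most $n_1B^{6w}2^q\sigma^J=o(1)$.

By Markov's inequality, with probability at least $3/4$ there are at most $\zeta|W|/8$ bad words.

*Dense sets.* For $\psi:W\to\{-1,1\}$, put

$$Q(\psi)=\sum_{\ell\text{ marked}}\Big(\frac1q\sum_{x\in\ell}\psi(x)\Big)^2,$$

and let $\bar Q(\psi)$ be its expectation over the marking. The variable $Q(\psi)$ is a sum of independent variables in $[0,1]$. If $\bar Q(\psi)\le\eta|W|$, the Chernoff bound gives

$$\Pr\left[Q(\psi)\ge\beta|W|\right]\le(e\eta/\beta)^{\beta|W|}=4^{-|W|}.$$

There are only $2^{|W|}$ functions $\psi$. We can therefore fix a marking that meets the above bounds on marked lines and bad words, and for which $\bar Q(\psi)\le\eta|W|$ always implies $Q(\psi)<\beta|W|$.

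Consider any partition of $W$ into parts of size at most $\delta_1|W|$, and let $\psi$ give each part an independent random sign. By property 3, two independent uniform points of a uniform line lie in the same part with probability at most $1/q+2\tau\le\eta\beta$. Hence $\mathbb E_\psi\bar Q(\psi)\le\eta\beta|W|$, and $\bar Q(\psi)>\eta|W|$ has probability at most $\beta$. Since $Q(\psi)\le|W|$ always holds,

$$\frac1{q^2}\sum_{\text{parts }U}\ \sum_{\ell\text{ marked}}|\ell\cap U|^2=\mathbb E_\psi Q(\psi)\le2\beta|W|.\tag{12}$$

Call $U\subseteq W$ *dense* if $|U|\le\delta_1|W|$ and $\sum_{\ell\text{ marked}}|\ell\cap U|^2>\zeta q^2|U|$. Take a maximal family of disjoint dense sets, and complete it to a partition with singletons. By Eq. 12, the family covers at most $2\beta|W|/\zeta=\zeta|W|/8$ words.

*The system.* Remove these words and the bad words from $W$, and call the remaining set $X_0$. For each marked line that meets $X_0$, form a pattern by taking any of its words and blanking the support of its direction. Let $Y_0$ be the set of these patterns. Then

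$$|X_0|\ge(1-\zeta/4)|W|,\qquad|Y_0|\le(1-3\zeta/8)|W|\le(1-\zeta/8)|X_0|.$$

If $x\in W$ is not on the line $x'+\mathbb F_qa$, then by property 1 the vector $x-x'$ has at least $(1-\xi)w$ non-zero entries outside the support of $a$. So a word matches a pattern exactly when it lies on the corresponding line, and (a) and (b) follow. Property (c) holds because $X_0$ has no bad word. Property (e) holds for sets of size at most $\delta_1|W|$ because $X_0$ has no dense subset.

By property 1, the supports of two independent directions share at most $\xi w$ positions. This is the first part of (d). For the second part, suppose that $J$ patterns have the same blanks and satisfy $h\le1.3w$ pairwise. Their lines have a common direction $a$. Choose words $x_1,\ldots,x_J\in X_0$ on these lines.

For $i\ge3$, consider the span of $a$, $x_2-x_1$ and $x_i-x_1$. Every non-blank position in its support is counted in at least two of the three values of $h$ among the patterns $1$, $2$ and $i$. So the support has size at most $w+1.95w<(3-\xi)w$, and by property 1 the span has dimension 2. All $J$ lines thus have the form $x_1+cb+\mathbb F_qa$ with $b=x_2-x_1$. Since $b$ has at most $2.3w$ non-zero entries, $x_1$ is bad, a contradiction.

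*Exactly $k$ words.* Given a large $k$, take the largest $w$ with $|W|=q^{N-r}\le\zeta k/8$. Then $w=\mathcal O(\log k)$ and $|W|\ge q^{-B}\zeta k/8$. Take $\lceil k/|X_0|\rceil$ copies of $(X_0,Y_0)$ over disjoint alphabets; the number of copies is bounded. Delete words until exactly $k$ remain, and then delete the unmatched patterns. At most $(1+\zeta/8)(1-\zeta/8)k\le k$ patterns are left.

Strings from different copies have $h\ge N-2w>1.3w$, and all blank sets are still supports of vectors in $A$. So (a)–(d) are preserved. Property (e) holds with $\delta_0=\delta_1q^{-B}\zeta/8$, by summing over the copies. □
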